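# When the posterior bias of Monte Carlo hierarchical inference can (not) be removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gravitational-wave population analyses estimate selection effects from simulated signals, called injections. Heinzel and Vitale showed that the resulting posterior is biased even when the likelihood estimator is not, and they removed the leading term of this bias. We determine how much further any distribution-free estimator can go as the number $N$ of events grows. We assume a fixed number of hyperparameters on a compact domain, bounded smooth weights, a unique nondegenerate posterior peak and, for the sharp constants, exact single-event integrals. There are two explicit thresholds, $\tau_{\rm loc}\le\tau_*$. With a fixed budget of $\tau N$ injections and $\tau<\tau_{\rm loc}$, the locally worst-case bias has a positive floor, which we compute. For $\tau>\tau_{\rm loc}$ the bias can tend to zero, but only by increasing the total information lost. Exactly zero bias requires a random number of injections, and the least possible expected number is $(\tau_*+o(1))N$. For error-free measurements, at least one shape parameter, and injections drawn from the true population, this is one found injection per observed event.

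## I. Introduction and summary of results

A gravitational-wave catalog over-represents the sources that are easy to detect. Hierarchical Bayesian inference corrects for this with a detection efficiency, which is measured by adding simulated signals to the data and counting those that are found. The posterior on the population therefore depends on a random set of injections, and the number of injections needed grows with the catalog [2–4].

Heinzel and Vitale [1] treat the approximate posterior $\hat p$ as an estimator of the true posterior $p$. Their accuracy and error statistics estimate

$$\mathcal A=\mathrm{KL}(p\,|\,\langle\hat p\rangle),\qquad \mathcal E=\langle \mathrm{KL}(p\,|\,\hat p)\rangle, \tag{1}$$

where KL is the Kullback–Leibler divergence and angle brackets average over Monte Carlo realizations. They point out that normalization makes $\langle\hat p\rangle\neq p$ even for an unbiased likelihood. They cancel the leading term of this bias in an expansion for small log-likelihood covariance.

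We ask what the best possible correction achieves. The answer is decided when the number of injections is proportional to the number $N$ of events. There the log-likelihood variance is of order $N$, so that expansion is not available. Under the assumptions of Sec. II, we prove four results.

1. **A floor on the bias.** For a fixed number of injections, let $\lambda_1,\dots,\lambda_d$ be the principal variances of the Monte Carlo scatter of the posterior peak, in units of the posterior variance. The least locally worst-case value of $\mathcal A$ is asymptotically $\frac12\sum_{\lambda_i>1}(\ln\lambda_i+\lambda_i^{-1}-1)$. It vanishes precisely when the number of injections per event is at least a constant $\tau_{\rm loc}$.

2. **Accuracy costs information.** Above this threshold, the least $\mathcal E$ compatible with $\mathcal A\to0$ is $\sum_i[\lambda_i/(1-\lambda_i)+\frac12\ln(1-\lambda_i)]$. This exceeds the error $\frac12\sum_i\lambda_i$ of an uncorrected Gaussian approximation, and it diverges at the threshold.

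3. **The bias can be removed exactly, at a sharp cost.** No fixed number of injections suffices. A random number with mean $(\tau_*+o(1))N$ does, and no stopping rule does better. The ratio $\tau_*/\tau_{\rm loc}$ can be arbitrarily large.

4. **One found injection per event.** For error-free measurements, at least one shape parameter, and injections drawn from the true population, both thresholds reduce to $N_{\rm found}=N$.

If the single-event weights are also bounded below, the exact construction extends to the single-event integrals. It then uses $O(1)$ parameter estimation (PE) samples per event on average.

Essick and Farr [3] identified the linear scaling of the Monte Carlo *scatter* with $N$. Their work, and that of Farr [2] and Talbot and Golomb [4], concerns the standard likelihood estimator. Recent proposals improve the single-event integrals [5, 6]. To our knowledge, no lower bound on the posterior bias of an arbitrary estimator has been given.

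Producing an exact draw from samples of an unknown distribution is a Bernoulli factory problem [7, 8]. The closest construction we know is the exponential Bernoulli race of Dughmi et al. [9]. For $m$ outcomes at inverse temperature $N$, it uses $O(N^4m^2\log Nm)$ samples. Chen et al. [10] sample continuous targets from stochastic queries, with a cost that grows polylogarithmically as the error tends to zero. Pseudo-marginal chains [11] and the method of Frazier et al. [12] have the correct stationary law. Our estimator returns an exact draw from a continuous target, needs no log-concavity, and has the optimal leading constant.

Several ingredients are borrowed. Results 1 and 2 apply the local asymptotic theory of Hájek and Le Cam [13]. Fisher information bounds for Bernoulli factories appear in Mendo [14], and the change of measure in Appendix B is standard in sequential analysis [15]. Lemma 1 is a form of the duality of Honda and Takemura [16]. Huber [17] converts coin flips into gamma waiting times, and Seita et al. [18] use deconvolution to turn estimation noise into sampling noise. The step that makes our estimator exact is that a translation of the waiting times reproduces the selection term of the likelihood.

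Section II fixes the setting. Section III treats a fixed number of injections, Sec. IV treats exact unbiasedness, and Sec. V gives examples. We conclude in Sec. VI and prove the theorems in the appendices. Divergences are in nats.

## II. Population inference from injections

We use the rate-explicit likelihood [1],

$$\mathcal L\propto(N\nu)^N e^{-N\nu\,\xi(\Lambda)}\prod_{i=1}^Np(d_i|\Lambda),$$

where $\xi$ is the detection efficiency and $N\nu$ is the expected number of sources. We count $\nu$ among the $d$ hyperparameters $\Lambda$. Until Sec. V C, the single-event integrals $p(d_i|\Lambda)$ are known.

The outcome $x$ of one injection is either "missed" or the parameters $\theta$ of a found source. Its law $Q$ is unknown, and $Qf$ denotes the mean of $f$ under $Q$. Let $w_\Lambda(x)=\nu\,p(\theta|\Lambda)/p(\theta|{\rm draw})$ for a found injection, and $w_\Lambda(x)=0$ for a missed one. Then $\nu\xi=Qw_\Lambda$, and the posterior is

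$$p_Q(\Lambda)\propto e^{-NU_Q(\Lambda)},\qquad U_Q(\Lambda)=a(\Lambda)+Qw_\Lambda. \tag{2}$$

The known function $a$ contains the data and the hyperprior. The theorems use only Eq. (2) and the following two conditions.

**Smoothness** (assumed throughout). The hyperparameters range over a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior. The functions $a$ and $w_\Lambda(x)$, and their derivatives in $\Lambda$ up to order three, are bounded in norm by $L$, uniformly in $x$.

**Regularity.** We call $Q$ *$\kappa$-regular* if $U_Q$ has a minimizer $\Lambda_0$ at distance at least $\kappa$ from the boundary of $\Omega$, and

$$D(\Lambda)\equiv U_Q(\Lambda)-U_Q(\Lambda_0)\ge\kappa|\Lambda-\Lambda_0|^2\quad\text{on }\Omega .$$

Lower secondary peaks are allowed. For regular $Q$, define

$$J=\nabla^2U_Q(\Lambda_0),\qquad \Sigma={\rm Cov}_Q(\nabla w_{\Lambda_0}),\qquad \tau_{\rm loc}=\lambda_{\max}(J^{-1}\Sigma).$$

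Write $\varphi_S$ for the centered Gaussian density with covariance $S$. By Laplace's method, the density of $\sqrt N(\Lambda-\Lambda_0)$ under $p_Q$ at a point $\zeta$ is at most $Ce^{-\kappa|\zeta|^2}$, and it equals $\varphi_{J^{-1}}(\zeta)+o(1)$ on compact sets. Both statements are uniform given $\Omega,L,\kappa$.

A *posterior estimator* reads independent injections and may use its own random numbers. It stops almost surely, after $M$ injections, and returns a probability distribution $\hat p$ on $\Omega$. A draw from $\hat p$ then has law $\langle\hat p\rangle$. The estimator is *unbiased* if $\langle\hat p\rangle=p_Q$ for every $Q$, regular or not. Thus it assumes no model for the law of the weights. We count injections and do not restrict computing time.

## III. Bias at a fixed number of injections

An estimator that ignores the injections and guesses $p_Q$ is perfect at that one $Q$. To exclude it, we judge estimators on a shrinking neighborhood of $Q$. Let $\mathcal Q_K$ consist of the laws $(1+g/\sqrt N)Q$ with $Qg=0$ and $|g|\le K$. For a sequence of estimators, put

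$$\bar{\mathcal A}=\sup_K\ \limsup_{N\to\infty}\ \sup_{Q'\in\mathcal Q_K}\mathcal A(Q'),$$

and define $\bar{\mathcal E}$ in the same way.

**Theorem 1.** *Fix $w$, $Q$ and $\tau>0$, and let $M=\lfloor\tau N\rfloor$. The function $a$ may depend on $N$, provided that $Q$ remains $\kappa$-regular and that $\Lambda_0$ and $J$ converge. Let $\lambda_1,\dots,\lambda_d$ be the limiting eigenvalues of $J^{-1}\Sigma/\tau$.*

*(a) Over all sequences of estimators,*

$$\inf\bar{\mathcal A}=\frac12\sum_{\lambda_i>1}\Big(\ln\lambda_i+\frac1{\lambda_i}-1\Big). \tag{3}$$

*(b) Suppose that every $\lambda_i<1$. Over all sequences with $\bar{\mathcal A}=0$,*

$$\min\bar{\mathcal E}=\sum_i\Big[\frac{\lambda_i}{1-\lambda_i}+\frac12\ln(1-\lambda_i)\Big]. \tag{4}$$

The proof is in Appendix A. In units of the posterior variance, the estimated peak scatters with variance $\lambda_i$ in direction $i$. If each realization $\hat p$ has variance $\sigma_i$ there, then $\langle\hat p\rangle$ has variance $\sigma_i+\lambda_i$. Accuracy requires $\sigma_i=1-\lambda_i$, which is impossible when $\lambda_i>1$. The theorem shows that non-Gaussian or randomized estimators cannot evade this constraint.

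The same calculation gives $\bar{\mathcal E}=\frac12\sum_i\lambda_i$ for the uncorrected choice $\sigma_i=1$, and the smaller value $\frac12\sum_i\ln(1+\lambda_i)$ for $\sigma_i=1+\lambda_i$. Reducing the bias thus calls for a narrower posterior, while reducing the error calls for a wider one. For a single direction with $\lambda=1/2$, removing the bias raises the error from $0.25$ to at least $0.65$ nats.

## IV. Removing the bias exactly

### A. The threshold

The constant $\tau_{\rm loc}$ depends only on the neighborhood of the peak. Exact unbiasedness involves all of $\Omega$. Let $f_\Lambda=w_\Lambda-w_{\Lambda_0}$ and

$$\psi_\tau(y)=y-\tau\ln\Big(1+\frac y\tau\Big)=\int_0^y\frac{s\,ds}{\tau+s},\qquad \Psi_\tau(f)=\min_{c\le\tau+\inf f}Q\,\psi_\tau(f-c),$$

with $\psi_\tau(-\tau)=\infty$. The quantity $\Psi_\tau(f)$ is nonincreasing in $\tau$. Define

$$\tau_*=\inf\{\tau>0:\ \Psi_\tau(f_\Lambda)\le D(\Lambda)\text{ for all }\Lambda\in\Omega\}. \tag{5}$$

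To interpret this, put $\chi(\Lambda)={\rm Var}_Q(f_\Lambda)/[2D(\Lambda)]$. Appendix B shows that

$$\sup_{\Lambda\ne\Lambda_0}\big[\chi(\Lambda)-2L|\Lambda-\Lambda_0|\big]\le\tau_*\le\sup_{\Lambda\ne\Lambda_0}\big[\chi(\Lambda)+2L|\Lambda-\Lambda_0|\big]. \tag{6}$$

The condition $\tau\ge\chi(\Lambda)$ says that the Monte Carlo variance of the drop in log-posterior from $\Lambda_0$ to $\Lambda$ is at most twice the drop itself.

By Taylor expansion, $\chi(\Lambda)\le\tau_{\rm loc}+O(|\Lambda-\Lambda_0|)$, and $\chi$ has upper limit $\tau_{\rm loc}$ at the peak. Hence

$$\tau_{\rm loc}\le\tau_*\le\tau_{\max}\equiv L^2/(2\kappa)+2L\,{\rm diam}\,\Omega .$$

### B. The optimal cost

**Theorem 2.** *(a) No estimator with bounded $M$ is unbiased, unless $p_Q$ is the same for all $Q$.*

*For every $\delta>0$ there is an $N_0=N_0(\delta,\Omega,L,\kappa)$ such that the following hold for $N\ge N_0$.*

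*(b) Every unbiased estimator has $\langle M\rangle\ge(\tau_*-\delta)N$ at every $\kappa$-regular $Q$.*

*(c) There is a single unbiased estimator with $\langle M\rangle\le(\tau_*+\delta)N$ at every $\kappa$-regular $Q$.*

Parts (a) and (b) are proved in Appendix B, and part (c) in Appendix C. The estimator in (c) is not told $Q$, $\Lambda_0$ or $\tau_*$. It returns a point mass at an exact draw from $p_Q$, so repeated runs give independent samples from the true posterior.

Any cost beyond $\tau_{\rm loc}N$ pays only for an exponentially small part of the bias.

**Corollary.** *For every $\delta>0$ there are $c>0$ and an estimator with the following property. For all large $N$ and every $\kappa$-regular $Q$, it has $\langle M\rangle\le(\tau_{\rm loc}+\delta)N$, and $\langle\hat p\rangle$ is within $e^{-cN}$ of $p_Q$ in total variation.*

*Proof.* Fix a small radius $\rho'<\kappa/2$. Use $\lceil\delta N/4\rceil$ injections to estimate $U_Q$, and minimize the estimate. By Hoeffding's inequality on a finite net, the minimizer is within $\rho'/2$ of $\Lambda_0$ except with exponentially small probability.

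Run the estimator of Appendix C on the ball of radius $\rho'$ around this point, with regularity constant $\rho'/2$. Return an arbitrary point if the ball leaves $\Omega$ or if $N$ rounds fail. On the good event, Eq. (6) gives $\tau_*\le\tau_{\rm loc}+O(\rho')$ for the ball. The posterior mass outside the ball and the probability of $N$ failures are then exponentially small. On the bad event, the expected cost is $O(N^2)$. ∎

## V. Examples

### A. One found injection per event

Suppose that sources are measured without error and that injections are drawn from the true population. Let $\xi$ be the true efficiency and $P$ the law of a found injection. The observed events $\theta_1,\theta_2,\dots$ are independent draws from $P$. On found injections put $u_\Lambda=\xi w_\Lambda$. Then $u\equiv1$ at the point $\Lambda_t$ that has the true shape parameters and $\nu=1/\xi$.

We assume that $d\ge2$, that $\Lambda_t$ is interior, that $u_\Lambda$ is bounded away from zero, and that the log-hyperprior has three bounded derivatives. We also assume identifiability: $u_\Lambda=1$ holds $P$-almost surely only at $\Lambda_t$, and $P(\nabla u\nabla u^T)$ is nonsingular there.

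**Proposition 1.** *Under these assumptions, $\tau_{\rm loc}\to1/\xi$ and $\tau_*\to1/\xi$ almost surely. The least expected number of found injections for an unbiased posterior is therefore $(1+o(1))N$.*

*Proof.* Up to a constant, $a=-N^{-1}\sum_i\ln u_\Lambda(\theta_i)+O(1/N)$. This converges almost surely, with two derivatives, to $-P\ln u_\Lambda$. Hence $Q$ is eventually $\kappa$-regular for some $\kappa>0$, and $\Lambda_0\to\Lambda_t$. Moreover,

$$D\to D_\infty=P(u_\Lambda-1-\ln u_\Lambda),\qquad J\to J_\infty=P(\nabla u\nabla u^T),\qquad \Sigma\to \frac{J_\infty}{\xi}-(P\nabla u)(P\nabla u)^T .$$

The last term has rank at most one and $d\ge2$, so $\tau_{\rm loc}\to1/\xi$.

Now fix $\tau>1/\xi$. On a small fixed ball around $\Lambda_0$, we eventually have $\chi+2L|\Lambda-\Lambda_0|<\tau$. There $\Psi_\tau(f_\Lambda)\le D$ by Eq. (B2).

Outside the ball take $c=0$, which is allowed because $f_\Lambda\ge-1/\xi-o(1)$. Uniformly in $\Lambda$,

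$$Q\psi_\tau(f_\Lambda)\to\xi P\psi_\tau\Big(\frac{u_\Lambda-1}\xi\Big)<\xi P\psi_{1/\xi}\Big(\frac{u_\Lambda-1}\xi\Big)=D_\infty(\Lambda).$$

The gap is bounded below by compactness, so eventually $\tau_*\le\tau$. By Wald's identity, the expected number of found injections is $\xi\langle M\rangle$. ∎

### B. A secondary peak

The two thresholds can be far apart. Take $\Lambda=\nu\in[1/2,3]$, let half of the injections be found, and let $w=\nu$ on those. For $0<\epsilon<1/2$, choose $a$ so that

$$U_Q(\nu)=(\nu-1)^2[(\nu-2)^2+\epsilon].$$

Then $\Sigma=1/4$ and $J=2(1+\epsilon)$, so $\tau_{\rm loc}<1/8$. At $\nu=2$ we have $D=\epsilon$, and $f_\Lambda$ has variance $1/4$ and range $1$. Equation (B2) gives $\tau_*\ge1/(8\epsilon)-1$. A secondary peak with exponentially small posterior mass can therefore dominate the cost of exactness.

### C. Including the single-event integrals

Suppose now that $p(d_i|\Lambda)\propto\mu_iW_\Lambda$ is accessible only through independent samples from the PE posterior $\mu_i$. Here $W_\Lambda\propto p(\theta|\Lambda)/\pi(\theta|{\rm PE})$.

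**Proposition 2.** *Suppose that $0<W_{\min}\le W_\Lambda\le1$, and that $W_\Lambda$, $\ln\nu$ and the log-hyperprior have three bounded derivatives. Then there is an estimator that is unbiased for all $Q,\mu_1,\dots,\mu_N$. When the exact posterior is $\kappa$-regular, it uses $O(N)$ injections and $O(N)$ PE samples in total, in expectation.*

*Proof.* Let $t=1-W_{\min}/2$ and $\pi_k=(1-t)t^{k-1}$. Define a compound draw to consist of an injection $x$, a uniform event index $i$, an integer $k\ge1$ with law $\pi_k$, and $k$ samples $\theta_j$ from $\mu_i$. Give it the weight

$$\tilde w_\Lambda=w_\Lambda(x)+\frac1{k\pi_k}\prod_{j=1}^k[1-W_\Lambda(\theta_j)].$$

Since $-\ln y=\sum_{k\ge1}(1-y)^k/k$, the mean of $\tilde w_\Lambda$ is $Qw_\Lambda-N^{-1}\sum_i\ln\mu_iW_\Lambda$. The weight and its first three derivatives are bounded, because $k^2[(1-W_{\min})/t]^k$ is bounded in $k$. The posterior thus has the form of Eq. (2), and Theorem 2(c) applies. Each compound draw uses $2/W_{\min}$ PE samples on average. ∎

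We do not claim that the constant in Proposition 2 is optimal.

## VI. Conclusion

For smooth, regular population models, the posterior bias identified in Ref. [1] has three regimes. Below $\tau_{\rm loc}$ injections per event, no fixed-budget correction removes it. Above $\tau_{\rm loc}$ it can be made to vanish asymptotically, at the price in Eq. (4). Above $\tau_*$, a stopping rule removes it exactly.

The lower bounds concern independent injections of unknown law. They do not cover analysts who model the detection probability, use the known draw density for control variates, or place injections adaptively. The exact estimator establishes the optimal sample count, but its $N_0$ is very large and we do not propose it as practical software. Unbounded weights, a growing number of hyperparameters, and the sharp constant for PE samples are not treated here.

## Appendix A: Proof of Theorem 1

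Choose linear coordinates in which $J\to I$ and $\Sigma/\tau\to\lambda={\rm diag}(\lambda_i)$. Put $\zeta=\sqrt N(\Lambda-\Lambda_0)$. Let $\dot w$ be $\nabla w_\Lambda-Q\nabla w_\Lambda$, evaluated at the limit of $\Lambda_0$. Let $\hat Q$ be the empirical law of the injections, and put $Y=-\sqrt N\,\hat Q\dot w$.

Take any sequence $Q'=(1+g/\sqrt N)Q$ in $\mathcal Q_K$. Pass to a subsequence along which $-Q(g\dot w)$ converges to some $\vartheta$. Under $Q'$, the central limit theorem gives $Y\Rightarrow\mathcal N(\vartheta,\lambda)$. Also $p_{Q'}\propto p_Q\exp[-\sqrt N\,Q(gf_\Lambda)]$. Hence the density of $\zeta$ under $p_{Q'}$ converges to that of $\mathcal N(\vartheta,I)$, and it is at most $Ce^{-c|\zeta|^2}$.

### 1. Upper bounds

Let $\hat\Lambda$ minimize $U_{\hat Q}$. Let $\hat J$ and $\hat\Sigma$ be the empirical versions of $J$ and $\Sigma$ at $\hat\Lambda$, with the eigenvalues of $\hat J$ raised to at least a small positive constant. For a continuous function $\sigma>0$, put

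$$\hat S=\hat J^{-1/2}\,\sigma\big(\hat J^{-1/2}\hat\Sigma\hat J^{-1/2}/\tau\big)\,\hat J^{-1/2}.$$

Let $\hat p$ be $\mathcal N(\hat\Lambda,\hat S/N)$ conditioned on $\Omega$. The eigenvalues of $\hat S$ are bounded above and below, and $\hat S\to\sigma(\lambda)$ in probability.

Regularity and the minimality of $\hat\Lambda$ give

$$|\hat\Lambda-\Lambda_0|\le C\sup_\Lambda|(\hat Q-Q)\nabla w_\Lambda|.$$

For a bounded class of functions that is Lipschitz in a parameter in $\Omega$, the supremum of the empirical process has bounded moments of every order, uniformly in the sampling law [19, Theorem 2.14.1]. Thus $X=\sqrt N(\hat\Lambda-\Lambda_0)$ has bounded moments. Expanding $\nabla U_{\hat Q}(\hat\Lambda)=0$ gives $X=Y+o_P(1)$.

The Gaussian mass of $\Omega$ tends to one in probability, and it is bounded below by convexity. On the rescaled domain, the densities in $\zeta$ therefore satisfy

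$$|\ln\hat p|\le C(1+|\zeta|^2+|X|^2),\qquad|\ln\langle\hat p\rangle|\le C(1+|\zeta|^2),$$

where the second bound uses Jensen's inequality. Uniform integrability lets us pass to the limit in Eq. (1). With $\sigma_i=\sigma(\lambda_i)$,

$$\mathcal A\to\frac12\sum_i\Big[\ln(\sigma_i+\lambda_i)+\frac1{\sigma_i+\lambda_i}-1\Big],\qquad \mathcal E\to\frac12\sum_i\Big[\ln\sigma_i+\frac{1+\lambda_i}{\sigma_i}-1\Big]. \tag{A1}$$

These limits do not depend on the subsequence. Take $\sigma(y)=\max(1-y,\epsilon)$. Letting $\epsilon\to0$ gives the upper bound in (a). Any $\epsilon\le1-\max_i\lambda_i$ gives the upper bound in (b).

### 2. Lower bound on the bias

For $\alpha\in\mathbb R^d$, let $Q_\alpha=[1-\alpha\cdot\dot w/(\tau\sqrt N)]Q$, for which $\vartheta=\lambda\alpha$. Under $Q$, the log-likelihood ratio of the $M$ injections is

$$\alpha\cdot Y-\tfrac12\alpha^T\lambda\alpha+o_P(1). \tag{A2}$$

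Keep only the coordinates with $\lambda_i>1$. These laws form a smooth parametric model whose efficient covariance for $\vartheta$ is $\lambda$.

We use the local asymptotic minimax theorem [13, Theorem 8.11]. Fix any estimator sequence, any bounded loss with symmetric convex sublevel sets, and any $\epsilon>0$. The theorem gives a finite set of $\alpha$ on which the largest risk is eventually at least the risk of an $\mathcal N(0,\lambda)$ error, minus $\epsilon$. Randomized estimators are covered by attaching an independent uniform variable to each observation.

Apply it to a draw $\zeta$ from $\hat p$, with loss $1-\Phi(\zeta-\vartheta)$, where

$$\Phi(y)=\exp\Big[-\frac12\sum_{\lambda_i>1}(1-\lambda_i^{-1})y_i^2\Big].$$

For all large $N$, some $\alpha$ in the finite set has $\int\Phi(\zeta-\vartheta)\,d\langle\hat p\rangle\le\prod_{\lambda_i>1}\lambda_i^{-1/2}+\epsilon$. For each $\alpha$,

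$$\int\ln\Phi(\zeta-\vartheta)\,dp_{Q_\alpha}\to-\frac12\sum_{\lambda_i>1}(1-\lambda_i^{-1}).$$

The variational inequality ${\rm KL}(p|q)\ge\int\ln\Phi\,dp-\ln\int\Phi\,dq$ now gives Eq. (3) as $\epsilon\to0$.

### 3. Lower bound on the error of an accurate estimator

Suppose that $\bar{\mathcal A}=0$. By Pinsker's inequality, a draw $\zeta$ from $\hat p$ converges in law to $\mathcal N(\lambda\alpha,I)$ under each $Q_\alpha$. Under $Q$, the pair $(Y,\zeta)$ is tight. By Eq. (A2) and the change of measure in Le Cam's third lemma [13, Theorem 6.6], every weak limit satisfies

$$\mathbb E\,e^{iu\cdot\zeta+\alpha\cdot Y-\alpha^T\lambda\alpha/2}=e^{iu^T\lambda\alpha-|u|^2/2}\qquad(u,\alpha\in\mathbb R^d).$$

Both sides are entire in $\alpha$. Taking $\alpha$ imaginary identifies the limit: $Y\sim\mathcal N(0,\lambda)$, and $\zeta$ given $Y$ is $\mathcal N(Y,I-\lambda)$.

Now $\mathcal E(Q)$ is the divergence between two joint laws of the Monte Carlo realization and $\zeta$. In the first, $\zeta$ is drawn independently from $p_Q$. In the second, it is drawn from $\hat p$. Retaining only $(Y,\zeta)$ cannot increase the divergence, and KL is lower semicontinuous under weak convergence. Therefore

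$$\liminf\mathcal E(Q)\ge\mathbb E\,{\rm KL}\big(\mathcal N(0,I)\,\big|\,\mathcal N(Y,I-\lambda)\big),$$

which equals the right side of Eq. (4). ∎

## Appendix B: Lower bounds for unbiased estimators

### 1. Duality

**Lemma 1.** *For bounded $f$ and $\tau>0$,*

$$\Psi_\tau(f)=\sup_{Q'}\big\{(Q-Q')f-\tau\,{\rm KL}(Q|Q')\big\}. \tag{B1}$$

*The minimum defining $\Psi_\tau(f)$ is attained at some $c\in[\inf f,\sup f]$. With $\omega=\sup f-\inf f$,*

$$\frac{{\rm Var}_Qf}{2(\tau+\omega)}\le\Psi_\tau(f)\le\frac{{\rm Var}_Qf}{2(\tau-\omega)}, \tag{B2}$$

*where the upper bound requires $\omega<\tau$.*

*Proof.* Let $u=1+(f-c)/\tau\ge0$. The variational inequality gives

$$Q\ln u\le{\rm KL}(Q|Q')+\ln Q'u\le{\rm KL}(Q|Q')+Q'u-1.$$

Since $(Q-Q')f=\tau(Qu-Q'u)$, the expression in braces is at most $\tau Q(u-1-\ln u)=Q\psi_\tau(f-c)$.

Conversely, $Q(1/u)$ increases with $c$ and is at most one at $c=\inf f$. By monotone convergence, there is a largest $c\le\tau+\inf f$ with $Q(1/u)\le1$. This $c$ is at most $\sup f$, and either $Q(1/u)=1$ or $\inf u=0$. Put

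$$Q'=Q/u+[1-Q(1/u)]\delta_x,$$

and let $u(x)$ approach $\inf u$. Then ${\rm KL}(Q|Q')\le Q\ln u$ and $Q'u\to1$, which proves equality.

Finally, $\psi_\tau(y)\ge y^2/[2(\tau+|y|)]$, and $\psi_\tau(y)\le y^2/[2(\tau-|y|)]$ for $|y|<\tau$. Use the first bound at the minimizing $c$ and the second at $c=Qf$. ∎

For $f=f_\Lambda$ we have $\omega\le2L|\Lambda-\Lambda_0|$, so Eq. (B2) implies Eq. (6).

### 2. Proof of Theorem 2(a)

Fix $Q$, $Q'$ and a measurable subset of $\Omega$. Put $Q_t=Q+t(Q'-Q)$. If $M$ is bounded, the mass that $\langle\hat p\rangle$ gives to the subset is a polynomial in $t\in[0,1]$. By Eq. (2), the mass that $p_{Q_t}$ gives to it extends to a real-analytic function on $\mathbb R$ with values in $[0,1]$. If the two agree, the polynomial is bounded and hence constant. ∎

### 3. Proof of Theorem 2(b)

We may assume that $\langle M\rangle<\infty$ under $Q$. By Wald's identity, the divergence between the laws of the whole run under $Q$ and $Q'$ is $\langle M\rangle{\rm KL}(Q|Q')$. A draw from $\hat p$ has law $p_Q$ or $p_{Q'}$, respectively. Data processing gives

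$$\langle M\rangle\,{\rm KL}(Q|Q')\ge{\rm KL}(p_Q|p_{Q'}). \tag{B3}$$

*Nearby laws.* Take $Q'=(1+\epsilon g)Q$, with $g$ bounded, $Qg=0$ and $Qg^2=1$. Letting $\epsilon\to0$ in Eq. (B3), and then applying Laplace's method, gives

$$\langle M\rangle\ge N^2\,{\rm Var}_{p_Q}[Q(gw_\Lambda)]=N\,[m^TJ^{-1}m+o(1)],\qquad m=Q(g\nabla w_{\Lambda_0}).$$

The error is uniform because $Q|g|\le1$. If $\tau_{\rm loc}>0$, choose $e$ with $\Sigma e=\tau_{\rm loc}Je$ and $e^T\Sigma e=1$. Let $g$ be the centered version of $e\cdot\nabla w_{\Lambda_0}$. Then $m=\Sigma e$, and

$$\langle M\rangle\ge(\tau_{\rm loc}-o(1))N. \tag{B4}$$

*Distant laws.* Let $\tau=\tau_*-\delta/2$, which we may assume is positive. Some $\Lambda'$ has $\Psi_\tau(f_{\Lambda'})>D(\Lambda')$. Equation (B2) then forces $\tau\le\tau_{\rm loc}+O(|\Lambda'-\Lambda_0|)$. There is therefore a constant $\rho_0>0$ such that Eq. (B4) proves the claim whenever $|\Lambda'-\Lambda_0|\le\rho_0$.

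Otherwise, Lemma 1 supplies a $Q'$ with

$$\Delta\equiv U_{Q'}(\Lambda_0)-U_{Q'}(\Lambda')=(Q-Q')f_{\Lambda'}-D(\Lambda')>\tau\,{\rm KL}(Q|Q').$$

In particular $(Q-Q')f_{\Lambda'}>\kappa\rho_0^2$. By Pinsker's inequality, ${\rm KL}(Q|Q')$ is bounded below by a positive constant. Next,

$${\rm KL}(p_Q|p_{Q'})=\int p_Q\ln p_Q+N\int p_QU_{Q'}+\ln\int e^{-NU_{Q'}} .$$

The first term is at least $-\ln{\rm vol}\,\Omega$. The second is $NU_{Q'}(\Lambda_0)+O(\sqrt N)$. The third is at least $-NU_{Q'}(\Lambda')-O(\ln N)$, by restricting the integral to $\Lambda'+(\Omega-\Lambda')/N$. Their sum is at least $N\Delta-O(\sqrt N)$. Equation (B3) now gives $\langle M\rangle\ge\tau N-O(\sqrt N)$. ∎

## Appendix C: An unbiased estimator with optimal cost

We prove Theorem 2(c) with $3\delta$ in place of $\delta$, for $\delta<1$. Put

$$R=N^{1/30},\qquad\gamma=\frac{\kappa\delta}{4(\tau_{\max}+2\delta+4L)}.$$

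Two small constants, first $\rho$ and then $\eta$, are chosen in Lemma 3. They depend only on $\delta,\Omega,L,\kappa$. Fix a finite $\eta$-net $\{\Lambda_j\}_{j\ge1}$ of $\Omega$, and let $j(\Lambda)$ index a nearest net point.

The estimator repeats independent rounds until one succeeds. We show that each round outputs a multiple of $p_Q$, whatever $Q$ is, and that it almost always succeeds when $Q$ is regular.

### 1. One round

**Step 1: pilot and labels.** Draw $\lceil N/\sqrt R\rceil$ injections, with empirical law $\hat Q$. Let $\hat\Lambda$ minimize $U_{\hat Q}$. In this appendix, $h=\Lambda-\hat\Lambda$ and $\zeta=\sqrt Nh$. Define

$$F(x)=\Big(\nabla w_{\hat\Lambda}(x),\ \nabla^2w_{\hat\Lambda}(x),\ \big(w_{\Lambda_j}(x)-w_{\hat\Lambda}(x)\big)_j\Big).$$

The *label* of an injection is obtained by rounding each coordinate of $F(x)$ at random to a neighboring multiple of $\eta$, preserving its mean. Write a label as $b=(b',b'',(b_j)_j)$. The number $B$ of labels that can arise from some $x$ is bounded by a constant.

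Let $q_b$ and $\hat q_b$ be the label probabilities under $Q$ and $\hat Q$. Put $r_b=q_b+\eta/B$ and $\hat r_b=\hat q_b+\eta/B$. Define a linear function $\ell_\Lambda$ and a tolerance $\beta_\Lambda$ by

$$\big(\ell_\Lambda(b),\ \beta_\Lambda\big)=\begin{cases}\big(h\cdot b'+\frac12h^Tb''h,\ \ L|h|^3\big),&|h|\le\rho,\\[2pt] \big(b_{j(\Lambda)},\ \ L\eta\big),&|h|>\rho.\end{cases}$$

By Taylor's theorem, the residual $s_\Lambda=w_\Lambda-w_{\hat\Lambda}-\ell_\Lambda(F)+\beta_\Lambda$ takes values in $[0,2\beta_\Lambda]$. Put

$$V(\Lambda)=a(\Lambda)-a(\hat\Lambda)+\sum_b\hat q_b\ell_\Lambda(b)-\beta_\Lambda,\qquad y_\Lambda(b)=\ell_\Lambda(b)-c_\Lambda .$$

Rounding preserves means, and $\sum_b(r_b-\hat r_b)=0$. Hence, for any numbers $c_\Lambda$,

$$U_Q(\Lambda)-U_Q(\hat\Lambda)=V(\Lambda)+(r-\hat r)\cdot y_\Lambda+Qs_\Lambda. \tag{C1}$$

**Step 2: choice of budget.** Set $c_\Lambda=\sum_b\hat q_b\ell_\Lambda(b)$ for $|h|\le\rho$, and $c_\Lambda=c_{j(\Lambda)}$ otherwise. Search over the positive multiples $\tau\le\tau_{\max}+2\delta$ of $\delta$, and over the multiples $c_j$ of $\eta$ with $|c_j|\le2L+1$. Take a choice with the smallest $\tau$ such that, for all $\Lambda$,

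$$\min_by_\Lambda(b)\ge-\tau+\frac\delta2,\qquad\sum_b\hat r_b\,\psi_\tau(y_\Lambda(b))\le V(\Lambda)-\gamma|h|^2. \tag{C2}$$

The round fails if no choice works, or if the ball $|h|\le\rho$ is not contained in $\Omega$.

**Step 3: waiting times.** Draw fresh injections at the arrival times of a unit-rate Poisson process, and label them. Add to each label an artificial Poisson stream of rate $\eta/B$. The labels then arrive as independent Poisson processes with rates $r_b$.

Let $T_b$ be the time of arrival number $n_b=\lceil\tau N\hat r_b\rceil$ of label $b$. Stop at time $\max_bT_b$, and put $z_b=(T_b-\tau N)/\sqrt N$. The $T_b$ are independent gamma variables, so the density $G_r$ of $z$ satisfies

$$G_r(z)={\rm const}\times G_{\hat r}(z)\,e^{-\sqrt N(r-\hat r)\cdot z}. \tag{C3}$$

**Step 4: proposal.** Let $\hat J=\nabla^2U_{\hat Q}(\hat\Lambda)$ and $\Gamma={\rm diag}(\hat r_b/\tau)$. Let $A$ be the $B\times d$ matrix with rows $b'-\hat Q\nabla w_{\hat\Lambda}$. Put

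$$S=\Gamma^{-1}-A\hat J^{-1}A^T,\qquad H(v)=\varphi_S(v)\,\mathbf 1\{|v|\le R\}.$$

Propose $\Lambda\in\Omega$ with density

$$k(\Lambda|z)=(1-N^{-1/4})\sqrt{\det\frac{N\hat J}{2\pi}}\ \frac{e^{-NV(\Lambda)}\,H(z-\sqrt Ny_\Lambda)}{G_{\hat r}(z)}. \tag{C4}$$

Lemma 2 shows that this is well defined and has total mass at most one. With the remaining probability, the round fails.

**Step 5: residual.** Draw a Poisson number, with mean $2N\beta_\Lambda$, of fresh injections. Each vetoes the proposal with probability $s_\Lambda(x)/(2\beta_\Lambda)$. If there is no veto, output $\Lambda$. This is the usual Poisson coin (see Ref. [9]), and it accepts with probability $e^{-NQs_\Lambda}$.

### 2. The proposal is valid

**Lemma 2.** *Suppose that Step 2 succeeds and that $N$ is large. Then $\hat J$ and $S$ are positive definite, and the following hold uniformly in the pilot.*

1. *For every $z$ with $G_{\hat r}(z)>0$, the mass of $k(\cdot|z)$ is at most one.*
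2. *The region $|\zeta|>R^2$ contributes at most $e^{-R}$ to this mass.*
3. *The mass is $1-o(1)$ for $|z|\le R^{2/3}$.*

*Proof.* The point $\hat\Lambda$ is interior, so $\nabla U_{\hat Q}(\hat\Lambda)=0$. For $|h|\le\rho$, this gives

$$V=\tfrac12h^T\hat Jh+O(|h|^3),\qquad y_\Lambda=Ah+O(|h|^2). \tag{C5}$$

Letting $h\to0$ in Eq. (C2) gives $\hat J-A^T\Gamma A\succeq2\gamma I$. By the Woodbury identity,

$$S^{-1}=\Gamma+\Gamma A(\hat J-A^T\Gamma A)^{-1}A^T\Gamma\succeq\Gamma .$$

The eigenvalues of $\hat J$, $\Gamma$ and $S$ are thus bounded above and away from zero. Since $R^6/\sqrt N=N^{-3/10}$, Stirling's formula gives

$$G_{\hat r}(z)=\varphi_{\Gamma^{-1}}(z)\,[1+O(N^{-3/10})]\qquad\text{for }|z|=O(R^2). \tag{C6}$$

In particular, $H\le CG_{\hat r}$.

Write $v=z-\sqrt Ny_\Lambda$. Only points with $|v|\le R$ contribute to Eq. (C4). At those points the gamma density gives

$$\ln\frac{G_{\hat r}(z)}{G_{\hat r}(v)}=\sum_b\Big[(n_b-1)\ln\Big(1+\frac{y_\Lambda(b)}{\tau+v_b/\sqrt N}\Big)-N\hat r_by_\Lambda(b)\Big]=-N\sum_b\hat r_b\psi_\tau(y_\Lambda(b))+O(R|\zeta|).$$

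The error bound uses $\tau+y_\Lambda(b)\ge\delta/2$ and $|y_\Lambda|=O(|h|)$, both of which hold on all of $\Omega$. By Eq. (C2),

$$k(\Lambda|z)\,d\Lambda\le Ce^{-\gamma|\zeta|^2+CR|\zeta|}\,d\zeta .$$

This proves statement 2.

If $|\zeta|\le R^2$ and $|v|\le R$, then $|z|=O(R^2)$ and $v=z-A\zeta+O(R^4/\sqrt N)$. Equations (C5) and (C6) give

$$k(\Lambda|z)\,d\Lambda=(1-N^{-1/4})\,[1+O(N^{-3/10})]\ \frac{\varphi_{\hat J^{-1}}(\zeta)\,\varphi_S(z-A\zeta)}{\varphi_{\Gamma^{-1}}(z)}\,d\zeta .$$

Because $A\hat J^{-1}A^T+S=\Gamma^{-1}$, the fraction is a conditional Gaussian density in $\zeta$. It integrates to one. The margin $N^{-1/4}$ exceeds both $O(N^{-3/10})$ and $e^{-R}$, which proves statement 1.

The conditional Gaussian has mean $O(|z|)$ and bounded covariance. For $|z|\le R^{2/3}$, it puts mass $1-o(1)$ on $|\zeta|\le R^{3/4}$, where $|v|\le R$ holds automatically. This proves statement 3. ∎

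### 3. The output is exact

Let $Q$ be arbitrary, and condition on a pilot that passes Step 2. By Eq. (C2), the support of $z\mapsto H(z-\sqrt Ny_\Lambda)$ lies in the region where every $T_b$ is positive. Equations (C3) and (C4) give the output density

$$\begin{aligned}e^{-NQs_\Lambda}\int k(\Lambda|z)G_r(z)\,dz&\propto e^{-N[V(\Lambda)+Qs_\Lambda]}\int H(z-\sqrt Ny_\Lambda)\,e^{-\sqrt N(r-\hat r)\cdot z}dz\\&=e^{-N[V(\Lambda)+(r-\hat r)\cdot y_\Lambda+Qs_\Lambda]}\int H(v)\,e^{-\sqrt N(r-\hat r)\cdot v}dv .\end{aligned}$$

The last integral does not depend on $\Lambda$. By Eq. (C1), the output density is a multiple of $p_Q$, and it remains so after averaging over the pilot. The Gaussian approximations affect only the probability of success.

To ensure termination for every $Q$, replace each round, with probability $1/N$, by a simple round. A simple round draws $\Lambda$ with density proportional to $e^{-Na}$ and applies Step 5 with $s_\Lambda=w_\Lambda+L$ and $\beta_\Lambda=L$. It also outputs a multiple of $p_Q$, and it succeeds with probability at least $e^{-2LN}$. These replacements add at most $2L$ injections per round on average.

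The first successful round therefore has law exactly $p_Q$. For $N<N_0$, simple rounds alone give an unbiased estimator.

### 4. The cost

**Lemma 3.** *The constants $\rho$ and $\eta$ can be chosen so that the following holds with probability $1-o(1)$, uniformly over $\kappa$-regular $Q$. Step 2 succeeds with $\tau\le\tau_*+2\delta$, and $\max_b|r_b-\hat r_b|\le\sqrt{R/N}$.*

*Proof.* The weights, their first two derivatives, the products of their first derivatives, and the rounding probabilities are bounded and Lipschitz in the point at which they are evaluated. Apply Hoeffding's inequality on a $1/N$-net of $\Omega$. Except with probability $N^{O(1)}e^{-c\sqrt R}$, all their pilot averages are uniformly within $\sqrt{R/N}$ of their means. This gives the bound on $r-\hat r$. It also gives $\hat\Lambda=\Lambda_0+o(1)$ and $\hat J=J+o(1)$. For $\rho<\kappa/2$, the ball condition of Step 2 holds.

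Let $\tau$ be the multiple of $\delta$ in $(\tau_*+\delta,\tau_*+2\delta]$. We verify Eq. (C2) for this $\tau$. In the rest of the proof, the constants in $O(\cdot)$ do not depend on $\rho$ or $\eta$.

*The region $|h|\le\rho$.* Since $\tau_{\rm loc}\le\tau_*$ and $J\succeq2\kappa I$,

$$J-\Sigma/\tau\succeq(2\kappa\delta/\tau)I\succeq8\gamma I.$$

Also $\tau A^T\Gamma A=\Sigma+O(\eta)+o(1)$. Each $y_\Lambda(b)$ is $O(|h|)$, and $\sum_b\hat r_b\le2$. Hence

$$V-\sum_b\hat r_b\psi_\tau(y_\Lambda(b))\ge[4\gamma-O(\rho+\eta)-o(1)]\,|h|^2 .$$

Both parts of Eq. (C2) hold when $\rho$ and $\eta$ are small. Fix such a $\rho$.

*The region $|h|>\rho$.* Let $j=j(\Lambda)$ and $f=f_{\Lambda_j}$. Since $\tau-\delta>\tau_*$, Lemma 1 gives a $c\in[-2L,2L]$ with

$$f-c\ge-\tau+\delta,\qquad Q\psi_{\tau-\delta}(f-c)\le D(\Lambda_j).$$

The integral formula for $\psi$ shows that $\psi_\tau(y)\le[1-\delta/(\tau+4L)]\,\psi_{\tau-\delta}(y)$ for $-\tau+\delta\le y\le4L$. Thus

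$$Q\psi_\tau(f-c)\le D(\Lambda_j)-4\gamma|\Lambda_j-\Lambda_0|^2 .$$

Let $c_j$ be a multiple of $\eta$ nearest to $c$. A label arising from $x$ has $b_j-c_j=f(x)-c+O(\eta)+o(1)$. This gives the first part of Eq. (C2).

On the resulting range, $\psi_\tau$ is bounded and Lipschitz. Apply Hoeffding's inequality to the finitely many functions $\psi_\tau(f-c)$, one for each $j$. With probability $1-o(1)$,

$$\sum_b\hat r_b\psi_\tau(y_\Lambda(b))=Q\psi_\tau(f-c)+O(\eta)+o(1).$$

Finally, $V(\Lambda)-D(\Lambda_j)$ and $|h|^2-|\Lambda_j-\Lambda_0|^2$ are both $O(\eta)+o(1)$. Therefore

$$V-\sum_b\hat r_b\psi_\tau(y_\Lambda(b))\ge4\gamma|h|^2-O(\eta)-o(1).$$

This is at least $\gamma|h|^2$ once $\eta$ is small compared with $\gamma\rho^2$. ∎

It remains to count injections. Step 1 uses $o(N)$. By optional stopping, Step 3 uses $\mathbb E\max_bT_b$ on average. This is $O(N)$ for every pilot, since $r_b\ge\eta/B$.

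On the event of Lemma 3, each $T_b$ has mean $\tau N+O(\sqrt{RN})$ and variance $O(N)$. There Step 3 uses $\tau N+o(N)$ injections on average, and $|z|\le R^{2/3}$ with probability $1-o(1)$. By Lemma 2, Step 4 then makes a proposal with probability $1-o(1)$.

In Step 5, a proposal with $|\zeta|\le R^2$ has $2N\beta_\Lambda=O(N^{-3/10})$. It costs $o(1)$ injections on average and is accepted with probability $1-o(1)$. Other proposals cost $O(N)$ and occur with probability at most $e^{-R}$.

A round thus uses at most $(\tau_*+2\delta+o(1))N$ injections on average, and it succeeds with probability $1-o(1)$. By Wald's identity, $\langle M\rangle$ is the mean cost of a round divided by its success probability. This is at most $(\tau_*+3\delta)N$ for large $N$. ∎
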